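# Exponential vs Subexponential Time in Phaseless Polynomial Interpolation with Short Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Przybyłek and Siedlecki [2] proved that recovering a rational polynomial of degree at most $n$ from $n+2$ non-adaptive absolute values is NP-hard, whereas $2n-O(1)$ values allow polynomial time. We ask how many evaluations leave the problem fully exponential. Take $n+1+d$ non-adaptive rational nodes with polynomially bounded numerators and denominators, where $1\le d\le n$. We show that (1) if $d$ is at most a small constant times $\sqrt{n/\log n}$, then for every choice of such nodes some data have $2^{\Omega(n)}$ solutions, (2) in the same range, for polynomial-time computable nodes and under the Exponential Time Hypothesis, finding even one solution takes time $2^{\Omega(n)}$, (3) for every $d$ and every choice of such nodes, all solutions can be listed in time $2^{O((n/d)^3\log^3 n)}$ times a polynomial in the input size. Thus (1) and (2) cannot be extended to $d=n^{2/3+\varepsilon}$. The range in between remains open. We also construct real nodes with $2^{\Omega(s^2/\log s)}$ real solutions, whenever $s=n/d$ is large and at most $\sqrt n$.

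## 1 Introduction

Phase retrieval asks for a signal when only the magnitudes of its measurements are known. In phaseless polynomial interpolation the signal is a polynomial $q$ of degree at most $n$, and the data are the numbers $|q(x_i)|$. With $n+1$ nodes, every choice of signs gives a solution. Each further node imposes one linear equation on the signs. The information-based question is how many solutions survive $d$ further nodes, and the computational question is how hard they are to find.

The authors of [1] showed that $n+2$ adaptive evaluations identify a rational polynomial up to sign, and conjectured that the reconstruction takes exponential time. In [2] they proved that reconstruction from $n+2$ non-adaptive evaluations is NP-hard for every sequence of nodes of polynomial bit-size. A related result for vectors appears in [3]. At the other end, [2] shows that for fixed $k$, any $2n+1-k$ nodes leave $O(n^k)$ solutions, which can be listed in polynomial time.

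The examples in [2] all use small integer nodes. Call rational nodes *short* if their numerators and denominators are polynomially bounded in $n$. Two questions arise.

1. For how many short nodes is the problem not merely NP-hard, but of complexity $2^{\Omega(n)}$?
2. How far below $2n$ can a polynomial bound on the number of solutions hold for arbitrary nodes?

Our first main result is that the exponential behaviour survives $\Omega(\sqrt{n/\log n})$ extra evaluations, however the short nodes are chosen non-adaptively. For the number of solutions this is unconditional (Theorem 2). For finding one solution it holds for polynomial-time computable nodes under the Exponential Time Hypothesis, ETH (Theorem 3). The reduction packs $\Omega(n)$ Boolean constraints into only $d$ equations, by placing each constraint in its own residue class of nodes modulo a prime.

Our second main result limits any improvement of the first. For all short nodes there are at most $2^{O((n/d)^3\log^2n)}$ solutions, and they can be listed in almost the same time (Theorem 1). This is subexponential once $d/(n^{2/3}\log n)\to\infty$. So the exponential regime ends between $d=n^{1/2-o(1)}$ and $d=n^{2/3+o(1)}$. We do not close this gap. The result also shows that the NP-completeness for $(1+c)n+2$ points stated in [2] is incompatible with ETH when $c>0$ (Remark 1).

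Finally, we give a lower bound for the second question over the reals. For $d=o(n/\sqrt{\log n\log\log n})$, suitable real nodes admit superpolynomially many real solutions (Theorem 4).

The closest other work concerns Reed–Solomon codes, since our problem is list recovery from the lists $\{y_i,-y_i\}$. Extending [4], Wan and Zhang [5] proved that decoding at $n^\alpha$ below the covering radius is NP-hard for $\alpha<1/2$. Their reduction chooses the nodes, works over finite extension fields and has polynomial blow-up. Ours works for prescribed rational nodes and has linear blow-up, but makes exponentially many queries with a small exponent. The capacity-achieving decoders of [6, 7] work over prime fields at a fixed relative gap, which corresponds to $d=\Omega(n)$. For general two-element lists, [8] gives output lists of size $2^{\Omega(n/d)}$, while the exponent in Theorem 4 is nearly quadratic in $n/d$.

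Section 2 fixes the notation. Section 3 contains the upper bound, Section 4 the lower bounds for short nodes, and Section 5 the construction of real nodes.

## 2 Setting

Throughout, $1\le d\le n$ and $m=n+1+d$, and $\log$ is the binary logarithm. An *instance* consists of distinct nodes $x_1,\dots,x_m$ and values $y_1,\dots,y_m\ge0$. A *solution* is a polynomial $q$ of degree at most $n$ with $|q(x_i)|=y_i$ for all $i$. We count $q$ and $-q$ separately. Until Section 5, all nodes, values and solutions are rational. Algorithms are deterministic.

Write $x_i=\alpha_i/\beta_i$ in lowest terms with $\beta_i>0$. The nodes have *height at most* $H$, where $H\ge2$, if $|\alpha_i|,\beta_i\le H$ for all $i$. For a prime $p$, write $i\sim_pj$ if $p$ divides $\alpha_i\beta_j-\alpha_j\beta_i$. This says that the two nodes reduce to the same point of the projective line over $\mathbf F_p$. Hence $\sim_p$ has at most $p+1$ equivalence classes, which we call *$p$-classes*. For $i\ne j$ we have
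$$\sum_{p:\ i\sim_pj}\log p\le\log(2H^2)\le3\log H.\tag{1}$$

For $D\ge1$, put
$$\phi^D_i=(\alpha_i^j\beta_i^{D-1-j})_{j=0}^{D-1}\in\mathbf Z^D.$$
By the Vandermonde determinant, any $D$ of these vectors are linearly independent over $\mathbf Q$. Modulo $p$, the vectors from one $p$-class are non-zero and proportional, and representatives of at most $D$ different $p$-classes are independent.

Let $\omega_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. The following lemma is standard. Its case $d=1$ is used in [2].

**Lemma 1 (Moment equations).** *Let $\mu\in\mathbf Q^m$ and $y_i=|\mu_i/\omega_i|$. The solutions are exactly the polynomials given by $q(x_i)=b_i\mu_i/\omega_i$, where $b\in\{-1,1\}^m$ satisfies*
$$\sum_{i=1}^m b_i\mu_ix_i^j=0\qquad(0\le j<d).\tag{2}$$

*Proof.* The sum $\sum_i\omega_ig(x_i)$ is the coefficient of $x^{m-1}$ in the Lagrange interpolant of $g$. It vanishes for $g=x^jq$ when $j<d$ and $\deg q\le n$. These $d$ conditions on the values of $q$ are independent. They define a space of dimension $n+1$, so they characterise the values of polynomials of degree at most $n$. ∎

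Every instance arises from some *weights* $\mu$. Let $K$ be the lattice of all $v\in\mathbf Z^m$ that vanish wherever $\mu$ does and satisfy (2) in place of $b$. The solutions correspond bijectively to the vectors of $K$ with entries $\pm1$ on the support of $\mu$. We call these *sign vectors*. Every non-zero vector of $K$ has more than $d$ non-zero entries.

For a lattice $\Lambda$, we write $\det\Lambda$ for its covolume in its span, with $\det\{0\}=1$, and $\Lambda^*$ for its dual. If $w\in\Lambda^*$ is primitive, then $\det(\Lambda\cap w^\perp)=\|w\|\det\Lambda$. We use three classical facts about a lattice of rank $r\ge1$.

- **Minkowski.** It contains a non-zero vector of length at most $\sqrt r(\det\Lambda)^{1/r}$.
- **Banaszczyk [9].** If all non-zero vectors of $\Lambda^*$ have length at least $a$, then $\Lambda$ contains $r$ independent vectors of length at most $r/a$.
- **Schnorr [10].** Given a rational basis and $k\ge2$, one can find a non-zero vector at most $k^{O(1+r/k)}$ times as long as a shortest one, in time $k^{O(k)}$ times a polynomial in the input size.

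## 3 Subexponential-time phaseless interpolation

We show that the short vectors of $K$ span a space of small dimension. Each small prime forces linear dependencies between coordinates inside its classes. By (1), classes of different primes share few pairs, so these dependencies accumulate.

In Lemmas 2–5, the nodes have height at most $H$, and $\Lambda\subseteq K$ is a lattice of rank $r\ge1$ with
$$\det\Lambda\le2^{\lambda r},\qquad\lambda\ge\log m.$$
Put $\delta=r/(2m)$.

**Lemma 2 (A balanced sublattice).** *There is a non-empty matrix $A$ whose rows are independent vectors of $\Lambda$ of length at most $2^{5\lambda}$, with the following property. Let $S$ be the set of its non-zero columns, and let $\operatorname{rk}T$ be the rank of the columns in $T$. Then $\operatorname{rk}T\ge\delta|T|$ for all $T\subseteq S$.*

*Proof.* Choose a sublattice $\Gamma\subseteq\Lambda$ that maximises
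$$\Phi(\Gamma)=\operatorname{rank}\Gamma-\delta\,|\operatorname{supp}\Gamma|-\frac{\log\det\Gamma}{4\lambda}.$$
The maximum exists because $(\det\Gamma)^2$ is a positive integer. Since $\Phi(\Lambda)\ge r/4>0$, we have $\Gamma\ne\{0\}$.

Let $w$ be a shortest non-zero vector of $\Gamma^*$. The inequality $\Phi(\Gamma\cap w^\perp)\le\Phi(\Gamma)$ gives $\|w\|\ge2^{-4\lambda}$. By Banaszczyk's theorem, $\Gamma$ contains a basis of its span consisting of vectors of length at most $m2^{4\lambda}\le2^{5\lambda}$. Take them as the rows of $A$. Then $S=\operatorname{supp}\Gamma$.

For $T\subseteq S$, let $\Gamma_0$ consist of the vectors of $\Gamma$ that vanish on $T$. The ratio $\det\Gamma/\det\Gamma_0$ is the determinant of the projection of $\Gamma$ onto $\Gamma_0^\perp$. Restriction to $T$ maps this projection bijectively onto an integer lattice and does not increase lengths. Therefore $\det\Gamma_0\le\det\Gamma$, and
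$$0\ge\Phi(\Gamma_0)-\Phi(\Gamma)\ge-\operatorname{rk}T+\delta|T|.\qquad∎$$

From now on we keep only the columns in $S$, and intersect all classes with $S$. Note that $|S|>d$.

**Lemma 3 (Dependencies inside residue classes).** *For every prime $p\le P:=d^2/(88\lambda m)$,*
$$\tau_p:=\sum_{p\text{-classes }C}(|C|-\operatorname{rk}C)\ge d/2.$$

*Proof.* Suppose that $\tau_p<d/2$. For an independent set $I$ of columns, let $\nu(I)$ be the least $p$-adic valuation of an $|I|\times|I|$ minor on these columns, with $\nu(\emptyset)=0$. Hadamard's inequality gives $0\le\nu(I)\le5\lambda|I|$. Put $E=\lceil20\lambda m/d\rceil$ and $e=p(E+1)$. Since $E+1\le22\lambda m/d$, we have $e\le d/4$.

Choose a maximal independent subset $I_C$ of each class $C$. As long as some $i\in I_C$ satisfies $\nu(I_C)-\nu(I_C\setminus\{i\})>E$, delete $i$ from $I_C$. There are at most $5\lambda m/E\le d/4$ deletions in total. The union $J$ of the final sets therefore satisfies $|S\setminus J|<3d/4$. In particular, $J$ is non-empty. Put
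$$G(x)=\prod_{j\in S\setminus J}(x-x_j),\qquad\tilde\mu_j=\mu_jG(x_j)\beta_j^{-e}\ne0\quad(j\in J).$$
Choose $i\in J$ for which $\tilde\mu_i$ has the least valuation, and let $C$ be its class.

Take a square submatrix on the columns $I_C$ whose determinant has valuation $\nu(I_C)$. By Cramer's rule, some rational combination $v$ of the corresponding rows of $A$ equals $1$ at $i$ and $0$ on $I_C\setminus\{i\}$. Its coefficients have valuation at least $\nu(I_C\setminus\{i\})-\nu(I_C)\ge-E$. So every entry of $v$ has valuation at least $-E$.

Each of the $p+1$ linear forms $Y,X,X-Y,\dots,X-(p-1)Y$ vanishes at exactly one point of the projective line over $\mathbf F_p$, and these points are distinct. Omit the form that vanishes on $C$. Let $F(X,Y)$ be the product of the others, raised to the power $E+1$. Then $F$ has degree $e$. The number $F(\alpha_j,\beta_j)$ is prime to $p$ for $j\in C$, and divisible by $p^{E+1}$ otherwise.

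The polynomial $G(x)F(x,1)$ has degree less than $d$, and $v$ lies in the span of $K$. Hence
$$\sum_{j\in J}v_j\,\tilde\mu_j\,F(\alpha_j,\beta_j)=0.$$
The term $j=i$ has the valuation of $\tilde\mu_i$. The other terms from $C$ vanish, and all remaining terms have strictly greater valuation. This is a contradiction. ∎

The next two steps follow the rescaling method of Forster [11] and the rank bounds for design matrices of [12, 13]. We include the proofs.

**Lemma 4 (Rescaling).** *The columns of $A$ can be multiplied by positive numbers so that the orthogonal projection $Q$ onto the row space satisfies $Q_{ii}\ge\delta/2$ for all $i\in S$.*

*Proof.* For $t\in[0,\infty)^S$, let
$$\Psi(t)=\ln\det\big(A\operatorname{diag}(\exp t_i)A^{\mathsf T}\big)-\frac\delta2\sum_it_i.$$
Choose a basis $I$ of columns greedily, in decreasing order of $t_i$. Its minor is a non-zero integer. By the Cauchy–Binet formula, the first term of $\Psi$ is at least
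$$\sum_{i\in I}t_i=\int_0^\infty\operatorname{rk}\{i:t_i>u\}\,du\ge\delta\sum_it_i.$$
So $\Psi$ attains its minimum, and all its partial derivatives are non-negative there. With the multipliers $\exp(t_i/2)$, these derivatives equal $Q_{ii}-\delta/2$. ∎

**Lemma 5 (On the rank of dense sublattices).** *We have $r=O(\lambda(m/d)^3\log H)$, with an absolute implied constant.*

*Proof.* If $P<2$, then $r\le m<176\lambda(m/d)^2$. So let $P\ge2$, and fix a prime $p\le P$.

The principal submatrix of $Q$ on a $p$-class $C$ has rank $\operatorname{rk}C$. Let $\Pi$ be the block-diagonal matrix whose blocks are the orthogonal projections onto the kernels of these submatrices. Then $\operatorname{tr}(Q\Pi)=0$ and $\operatorname{tr}\Pi=\sum_{i,j}\Pi_{ij}^2=\tau_p$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\frac{\delta\tau_p}2\le\sum_iQ_{ii}\Pi_{ii}=-\sum_{i\ne j,\ i\sim_pj}Q_{ij}\Pi_{ij}\le\sqrt{\tau_p}\,\Big(\sum_{i\ne j,\ i\sim_pj}Q_{ij}^2\Big)^{1/2}.$$
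Together with Lemma 3, this gives
$$\sum_{i\ne j,\ i\sim_pj}Q_{ij}^2\ge\frac{\delta^2d}8.$$

Multiply by $\log p$ and sum over $p\le P$. Chebyshev's estimate says that $\sum_{p\le P}\log p\ge c_0P$ for an absolute $c_0>0$. Using (1) and $\sum_{i,j}Q_{ij}^2=\operatorname{rank}Q\le r$, we obtain
$$c_0P\,\frac{\delta^2d}8\le3r\log H.$$
It remains to substitute $\delta=r/(2m)$ and $P=d^2/(88\lambda m)$. ∎

**Theorem 1 (Subexponential-time reconstruction).** *An instance with $m=n+1+d$ rational nodes of height at most $H$ has at most*
$$2^{O((m/d)^3\log H\log m)}$$
*solutions. They can all be listed in time $2^{O((m/d)^3\log H\log^2m)}$ times a polynomial in the bit-size of the instance.*

*Proof.* Let $k=\lceil c_1(m/d)^3\log H\log m\rceil$ for a large absolute constant $c_1$. If $k\ge m$, try all signs. Otherwise compute a basis of $\Lambda=K$ and repeat the following step while $r=\operatorname{rank}\Lambda>k$.

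Run Schnorr's algorithm on $\Lambda^*$ with parameter $k$, obtaining $w$. We claim that $\|w\|<1/\sqrt m$. If not, Minkowski's theorem applied to $\Lambda^*$ gives $(\det\Lambda)^{1/r}\le m\,k^{O(r/k)}$. So Lemma 5 applies with $\lambda=O((r/k)\log m)$ and yields $r=O(r/c_1)$. This is false for large $c_1$.

For every sign vector $b\in\Lambda$, the integer $\langle w,b\rangle$ now has absolute value less than $1$, so it is zero. Replace $\Lambda$ by $\Lambda\cap w^\perp$. This lowers the rank and keeps all sign vectors. It also lowers the determinant, so LLL-reducing the basis after each step keeps the bit-sizes polynomial.

At the end, $\Lambda$ has rank at most $k$. Its vectors are determined by at most $k$ suitable coordinates in the support of $\mu$. Try all signs on these coordinates and test the resulting vectors. There are at most $2^k$ candidates, and the total time is $k^{O(k)}$ times a polynomial. ∎

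**Remark 1.** For the nodes $0,1,2,\dots$ and $d\ge cn$ with fixed $c>0$, this algorithm is quasi-polynomial. The same holds if some evaluations come with signs, since one can filter the list. Hence the NP-completeness stated in [2, Theorem 6] would, for $c>0$, put NP in quasi-polynomial time. The reduction in [2, Theorem 5] uses $k$ exact and $n-k+2$ phaseless evaluations, so it establishes hardness for $n+2$ evaluations in total. We use neither statement.

## 4 The case of $n+O(\sqrt{n/\log n})$ points

We start with the number of solutions. The argument is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem.

**Theorem 2 (Exponentially many solutions).** *For any $m=n+1+d$ rational nodes of height at most $H$, there are rational values with at least*
$$2^{n+1}\,m^{-d}\,H^{-d(d-1)}$$
*solutions. For $H=m^B$ with $B\ge1$, this is at least $2^{n+1-Bd^2\log m}$.*

*Proof.* Consider the sums $\sum_{i\le n+1}b_i\phi_i^d$ with $b_i=\pm1$. Each coordinate takes at most $(n+1)H^{d-1}+1\le mH^{d-1}$ values. So some vector $T$ occurs for at least the stated number of sign choices.

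Put $w_i=1$ for $i\le n+1$. The last $d$ vectors $\phi_i^d$ form a basis of $\mathbf Q^d$, so we can write $-T=\sum_{i>n+1}w_i\phi_i^d$. Take $\mu_i=w_i\beta_i^{d-1}$. Each of our sign choices, extended by ones, satisfies (2). The resulting polynomials differ on the first $n+1$ nodes. ∎

**Example 1 (Equal sums give equal absolute values).** Take the nodes $0,\dots,7$, with $n=5$, $d=2$ and equal weights. After scaling, the values are $105,15,5,3,3,5,15,105$. Equations (2) ask for four nodes with sum $14$. There are eight such sets, hence eight solutions.

A large number of solutions does not by itself make it hard to find one. For this we use ETH, which states that for some $c>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{cN})$.

A *one-in-three system of size $N$* has at most $N$ variables with values in $\{0,1\}$ and at most $N$ equations $l+l'+l''=1$. Here $l,l',l''$ are literals ($z$ or $1-z$) on three distinct variables, and each variable occurs in at most nine equations.

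Under ETH, there is $c\in(0,1)$ such that solvability of these systems cannot be decided in time $O(2^{cN})$. Indeed, by the Sparsification Lemma [14], ETH also holds with $N$ counting clauses. The usual linear-size transformation leaves at most three occurrences of each variable. Finally, a clause $l_1\vee l_2\vee l_3$, possibly with repeated literals, holds exactly when
$$(1-l_1)+z_1+z_2=1,\qquad l_2+z_2+z_3=1,\qquad(1-l_3)+z_3+z_4=1$$
is solvable in fresh variables $z_1,\dots,z_4$.

To *split* an equation means to introduce fresh copies of its three variables and to replace it by four linear equations. Three of them equate a copy with its original, and the fourth is the old equation written in the copies. In the next lemma, a class always comes labelled with its prime.

**Lemma 6 (Placing equations in residue classes).** *For $B\ge1$ and $\varepsilon\in(0,1)$ there is $\kappa\in(0,1/8]$ such that the following holds for large $m$. Suppose we are given $m$ nodes of height at most $m^B$, an integer $D\in[m^{0.495},m^{0.5}]$, and a one-in-three system of size $N\le\kappa m$. In polynomial time one can*

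1. *discard at most $\varepsilon N+9m^{0.98}$ equations and split the others;*
2. *assign distinct nodes to all variables and copies;*
3. *assign to each resulting linear equation a $p$-class containing its nodes, with $5\le p\le m$, so that no class is used twice and no prime is used more than $D$ times.*

*Proof.* We use only primes in $(m^{0.6},m^{0.9}]$. By (1), two distinct nodes share a class for at most $5B$ of them. Call a class *small* if it has at most $m^{0.45}$ nodes. Call two distinct nodes *adjacent* if they share a small class.

*The graph is dense.* Call a prime *good* if all but at most $m^{0.99}$ nodes lie in its small classes. Any other prime accounts for at least $m^{0.99}(m^{0.45}-1)$ ordered pairs, so there are $O(m^{0.56})$ such primes. By Mertens' theorem, the reciprocals of the good primes therefore sum to $\ln(3/2)-o(1)$.

For a good prime $p$, the number of ordered pairs of distinct nodes sharing a small $p$-class is at least
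$$\frac{(m-m^{0.99})^2}{p+1}-m=(1-o(1))\frac{m^2}p.$$
Since $\ln(3/2)>0.4$, there are at least $\theta m^2$ ordered adjacent pairs, where $\theta=1/(13B)$.

*Placing the variables.* We use dependent random choice [15]. Put $\eta=\varepsilon\theta^3/4$ and $\kappa=\eta/8$. Call an ordered triple of distinct nodes *poor* if it has fewer than $\eta m$ common neighbours. Let $V$ be the neighbourhood of a uniformly random node, and let $R$ be the number of poor triples in $V$. Then $\mathbf E|V|^3\ge\theta^3m^3$ and $\mathbf ER\le\eta m^3$. By trying all nodes, we find $V$ with
$$|V|^3-2R/\varepsilon\ge\theta^3m^3/2.$$
Thus $|V|\ge\theta m/2\ge N$, and at most an $\varepsilon$-fraction of the triples of distinct nodes in $V$ are poor.

A random injection of the variables into $V$ sends on average at most $\varepsilon N$ equations to poor triples. The method of conditional expectations finds an injection at least this good in polynomial time. Discard those equations.

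*Placing the copies.* We process the remaining equations one at a time, using only small classes. At any moment:

- a prime is *full* if it has been used more than $D-4$ times;
- an ordered pair of nodes is *blocked* if it lies in a small class that has been used or whose prime is full;
- a node is *heavy* if it is the first member of more than $m^{0.98}$ blocked pairs.

These properties persist once they hold. At most $4N$ classes are ever used, so there are $O(m^{0.505})$ full primes. The number of blocked pairs is at most
$$4Nm^{0.9}+O(m^{0.505})\,m^{1.45}\le m^{1.96}.$$
Hence at most $m^{0.98}$ nodes ever become heavy. We discard the current equation if one of its nodes is heavy. This discards at most $9m^{0.98}$ further equations.

Otherwise, let $i_1,i_2,i_3$ be its nodes. From their common neighbours remove the nodes already assigned, those forming a blocked pair with some $i_l$, and those in a small class that contains two of the $i_l$. The remaining set $W$ satisfies
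$$|W|\ge\eta m-4N-3m^{0.98}-15Bm^{0.45}\ge\eta m/3.$$

There are $m^{0.9-o(1)}$ primes in our range, so we can choose a good prime $p$ that is not full. At most $m^{0.99}+(D+3)m^{0.45}=o(m)$ nodes lie in a $p$-class that is not small, has been used, or contains some $i_l$. More than $2(p+1)$ nodes of $W$ avoid these classes. Three of them, say $j_1,j_2,j_3$, lie in one $p$-class $C_0$.

Place the three copies at $j_1,j_2,j_3$, and assign $C_0$ to the equation between the copies. To the equality between $i_l$ and $j_l$, assign a small class $C_l$ containing both. This pair is not blocked, so $C_l$ is unused and its prime is not full. The class $C_0$ contains none of $i_1,i_2,i_3$, while $C_l$ contains $i_l$ and neither of the other two. So the four classes are distinct, and no prime is now used more than $D$ times. ∎

**Lemma 7 (From vector subset sum to interpolation).** *Let $d\le D$. Suppose we are given the nodes, a vector $T\in\mathbf Z^D$, and integers $w_1,\dots,w_m$ of which at least $D+1$ are zero. In polynomial time one can compute values $y_i$ such that the instance has a solution if and only if $\sum_iu_iw_i\phi_i^D=T$ for some $u\in\{0,1\}^m$.*

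*Proof.* Write $\phi_i=\phi_i^D$. With $b_i=2u_i-1$, the equation becomes $\sum_ib_iw_i\phi_i=T'$, where $T'=2T-\sum_iw_i\phi_i$.

Let $Z$ be a set of $D+1$ indices with $w_i=0$. Up to scale there is exactly one relation $\sum_{i\in Z}a_i\phi_i=0$. All its coefficients are non-zero, and we take them to be integers. Also write $-T'=\sum_{i\in Z}t_i\phi_i$. Put $w_i'=t_i+La_i$ on $Z$ and $w_i'=w_i$ elsewhere, for an integer
$$L>\sum_i|w_i|\,\|\phi_i\|_\infty+\sum_{i\in Z}|t_i|\,\|\phi_i\|_\infty.$$
If $\sum_ib_iw_i'\phi_i=0$, then the integer vector $\sum_{i\in Z}b_ia_i\phi_i$ must vanish, so $b$ is constant on $Z$. After negating $b$ if necessary, this constant is $1$, and $\sum_ib_iw_i\phi_i=T'$. The converse follows by taking $b=1$ on $Z$.

So we have to decide whether, for some signs $b$, the numbers $M_j=\sum_ib_i\mu_i'x_i^j$ vanish for all $j<D$, where $\mu_i'=w_i'\beta_i^{D-1}$. Scale $\mu'$ so that all the numbers $\mu'_ix_i^j$ are integers. Choose an integer $L'>\max_{j<D}\sum_i|\mu_i'x_i^j|$ and put
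$$\mu_i=\mu_i'\sum_{l=0}^{D-d}(L'x_i)^l.$$
Equations (2) now read $\sum_{l=0}^{D-d}(L')^lM_{j+l}=0$ for $j<d$. As the $M_j$ are integers with $|M_j|<L'$, these hold exactly when $M_0=\dots=M_{D-1}=0$. Apply Lemma 1. ∎

**Theorem 3 (Exponential time for all short nodes).** *Assume ETH. For every $B\ge1$ there is $\gamma>0$ with the following property. For each large $n$, fix $m=n+1+d(n)$ distinct rational nodes of height at most $m^B$, computable in time polynomial in $n$, where*
$$1\le d(n)\le\gamma\sqrt{n/\log n}.$$
*Then no algorithm decides whether given rational values at these nodes admit a solution in time $2^{\gamma n}$ times a polynomial in the input size. The same bound holds for finding a solution when one is promised to exist.*

*Proof.* The second claim follows from the first, since we can stop the algorithm at its time limit and check its output.

Let $c$ be the constant for one-in-three systems. Put $\varepsilon=c/12$, take $\kappa$ from Lemma 6, and choose $\gamma>0$ with $4B\gamma^2+\gamma\le c\kappa/4$. Suppose that the decision algorithm exists. Given a system of large size $N$, put
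$$n=\lceil N/\kappa\rceil,\qquad D=\lfloor\gamma\sqrt{n/\log n}\rfloor\ge d(n),$$
and apply Lemma 6.

Enumerate the assignments to the variables of the discarded equations that satisfy those equations. There are at most $2^{cN/4+o(N)}$ of them. Fix one and substitute it. Write $u_i$ for the unknown placed at node $i$. Each used class $C$ then carries one equation
$$\sum_{i\in C}a_{C,i}u_i=t_C,$$
where $a_{C,i}=0$ if $u_i$ does not occur in it. For values in $\{0,1\}$, the two sides differ by at most $2$. So the equation is equivalent to its reduction modulo the prime of $C$.

Let $\phi_C$ be the vector $\phi_i^D$ of some node in $C$, and let $M$ be the product of the used primes. By the Chinese Remainder Theorem, there are integers $0\le w_i<M$ such that for each used prime $p$,
$$w_i\phi_i^D\equiv\begin{cases}a_{C,i}\,\phi_C&\text{if }i\text{ lies in a used }p\text{-class }C,\\0&\text{otherwise}\end{cases}\pmod p.$$
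Likewise, choose $T_0\in\mathbf Z^D$ congruent modulo each used $p$ to $\sum_Ct_C\phi_C$, where the sum runs over the used $p$-classes.

There are at most $D$ used $p$-classes, so their vectors $\phi_C$ are independent modulo $p$. Therefore $u\in\{0,1\}^m$ satisfies all our equations if and only if
$$\sum_iu_iw_i\phi_i^D\equiv T_0\pmod M.\tag{3}$$

Each coordinate on the left of (3) has absolute value at most $Mm^{BD}$. The number of vectors $T\equiv T_0\pmod M$ in this range is at most
$$(2m^{BD}+1)^D\le m^{2BD^2}\le2^{4B\gamma^2n}.$$
For each such $T$, apply Lemma 7 and call the assumed algorithm. The lemma applies because at least $m-4N\ge D+1$ of the $w_i$ are zero. All numbers have polynomial bit-size.

The system is solvable exactly when some call accepts. The total time is at most
$$2^{cN/4+(4B\gamma^2+\gamma)n+o(N)}\le2^{cN/2+o(N)},$$
which contradicts ETH. ∎

## 5 The case of real nodes

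Over the reals, Theorem 2 can be transferred to larger $d$ by composition. Pulling back a small example along a polynomial map is a familiar device in list-size lower bounds for Reed–Solomon codes. Here a Chebyshev polynomial keeps all nodes real.

**Theorem 4 (A nearly quadratic exponent).** *There is an absolute constant $\gamma>0$ with the following property. If $\sqrt n\le d\le\gamma n$ and $s=n/d$, then some instance with $n+1+d$ real nodes and real values has at least $2^{\gamma s^2/\log s}$ real solutions.*

*Proof.* By taking $\gamma$ small, we may assume that $s$ is large. Put
$$n_0=\Big\lfloor\frac{s^2}{100\log s}\Big\rfloor,\qquad d_0=\lceil2n_0/s\rceil,\qquad m_0=n_0+1+d_0.$$
Then $n_0\le n$, $d_0\le3n_0/s$ and $m_0\le s^2$, so $d_0^2\log m_0\le n_0/2$. Theorem 2 gives an instance on the nodes $0,\dots,m_0-1$ with at least $2^{n_0/2}$ solutions $q$ of degree at most $n_0$.

Let $k=\lfloor n/n_0\rfloor\ge n/(2n_0)$, and let $g=m_0T_k$, where $T_k$ is the Chebyshev polynomial of degree $k$. For each integer $0\le a<m_0$, the equation $g(x)=a$ has $k$ distinct real roots. Take all these roots as nodes. Add $n-kn_0$ other real nodes, and let $h$ be the monic polynomial with these as its simple roots.

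The polynomials $h\cdot(q\circ g)$ are distinct, have degree at most $n$, and have the same absolute values at all nodes. The number of nodes is
$$km_0+n-kn_0=n+k+kd_0\ge n+1+d.$$
Removing surplus nodes loses no solutions. ∎

**Remark 2.** If $d=o(n/\sqrt{\log n\log\log n})$ and $d\ge\sqrt n$, then $s^2/\log s=\omega(\log n)$, so Theorem 4 gives superpolynomially many solutions. Smaller $d$ is covered by removing nodes. Thus the polynomial bound of [2, Lemma 4] cannot be extended to this range for arbitrary real nodes. The nodes constructed here need not be rational, and we make no such claim over $\mathbf Q$.

## References

[1] M. R. Przybyłek, P. Siedlecki. A note on the complexity of a phaseless polynomial interpolation. *J. Complexity* 58, 2020.

[2] M. R. Przybyłek, P. Siedlecki. Information-based complexity vs computational complexity in phaseless polynomial interpolation. arXiv:2603.21008.

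[3] M. Fickus, D. G. Mixon, A. A. Nelson, Y. Wang. Phase retrieval from very few measurements. arXiv:1307.7176.

[4] V. Gandikota, B. Ghazi, E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. arXiv:1611.03069.

[5] D. Wan, J. Zhang. NP-hardness of bounded distance decoding for Reed–Solomon codes. arXiv:2609.29120.

[6] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.

[7] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.

[8] Y. Chen, Z. Zhang. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. *STOC*, 2025.

[9] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

[10] C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. *Theoret. Comput. Sci.* 53, 1987.

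[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[12] B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

[13] Z. Dvir, S. Saraf, A. Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum Math. Sigma* 2, 2014.

[14] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

[15] J. Fox, B. Sudakov. Dependent random choice. *Random Structures Algorithms* 38, 2011.
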